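\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\conn}{\rightsquigarrow}

\title{Infinitely many attracting cycles in the generalized TCP-RED dynamical model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized TCP-RED model describes the average queue at an Internet router by an
interval mapping with at most one fixed point. Its drop probability is a beta distribution
function, whose parameters $\alpha$ and $\beta$ are meant to improve stability. We show how
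badly global stability can fail in this model. Call the mapping strongly multistable if it
has infinitely many attracting cycles whose multipliers are bounded away from $1$ in
modulus. For each $\alpha>0$ and each averaging weight $0<w<1$, we prove that this happens
for some values of the remaining parameters if and only if $\beta<1$. Local stability of the
fixed point does not prevent it. Indeed, fix a network that satisfies an explicit bound on
the number of users, any $w$, any $\beta\in[1/2,1)$, and a sufficiently small $\alpha$. Then,
for uncountably many settings of the other control parameters, the fixed point is attracting
and the mapping is strongly multistable. All our examples belong to the discontinuous regime
of the model.
\end{abstract}

\section{Introduction}\label{sec-1}

A router that manages congestion should bring its queue back to the same level after any
disturbance. Its control parameters, however, are often tuned by locating the bifurcation at
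which that level loses local stability. It is therefore important to know how many other
stable regimes can be present while the local test is passed.

Random Early Detection (RED) \cite{FJ} was turned into a one-dimensional dynamical system by
Ranjan, Abed and La \cite{RAL}. Amig\'o, Duran, Gim\'enez, Mart\'{\i}nez-Bonastre and Valero
\cite{A} replaced its linear drop law by a beta distribution function with parameters
$\alpha,\beta$. They gave sufficient conditions for global stability when the middle branch of
the mapping is monotone or unimodal and its domain is invariant. They also found numerically
that a setting with $\beta<1$, namely $(\alpha,\beta)=(0.5,0.2)$, postpones the first
bifurcation. Later work treats Li--Yorke chaos in this model \cite{A2} and algorithms based on
it \cite{G}.

For many interval mappings the number of attractors is limited by general principles. With
negative Schwarzian derivative, every attracting cycle attracts a critical or boundary point
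\cite{Si}; this is one of the tools of \cite{A}. For smooth mappings with non-flat critical
points, attracting cycles have bounded periods \cite{MMS}. Brand\~ao, Palis and Pinheiro
\cite{BPP} allow discontinuities, with finite one-sided slopes, and prove that there are
finitely many non-periodic attractors. In dimension two, on the other hand, infinitely many
attracting cycles occur for diffeomorphisms \cite{Ne} and for the border-collision normal form
\cite{Sim}. We know of no earlier example in which a RED mapping has arbitrarily many attractors.

We say that a mapping is \emph{strongly multistable} if, for some $\mu<1$, it has infinitely
many cycles with multipliers of modulus at most $\mu$. In the notation of \cite{A}, recalled in
Section~\ref{sec-2}, we prove the following.
\begin{description}
\item[(i)] Given $\alpha,\beta>0$ and $0<w<1$, the model is strongly multistable for some values
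of the other parameters if and only if $\beta<1$ (Corollary~\ref{cor-iff}).
\item[(ii)] If $\beta<1$, $\alpha<2$ and $w$ is close enough to $1$, the fixed point can be
attracting at the same time (Theorem~\ref{thm-law}).
\item[(iii)] Strong multistability with an attracting fixed point occurs on every network with
$NK\le Cd/M$, for every $w$ and every $\beta\in[1/2,1)$, provided that $\alpha$ is small enough and
$p_{\max},q_{\min},q_{\max}$ are suitably chosen (Theorem~\ref{thm-net}).
\end{description}
Thus the results of \cite{A} cannot be extended to a theorem for the whole model in which local
stability implies global stability, or even finitely many attractors.

The difficulty is that a new attracting cycle usually captures a critical orbit, which is then
no longer available to create the next cycle. We use the jump and the infinite slope of the model
at $q_{\max}$ to create a cycle that captures none of the orbits needed to repeat the
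construction. Three ingredients are borrowed. The final Baire argument is that of Newhouse
\cite{Ne}. Redirecting a preperiodic critical orbit by a small change of parameter is standard;
see, e.g., \cite{Mc}. The limiting return mapping in Proposition~\ref{prop-birth} is of the kind
found by Nordmark \cite{No} for square-root singularities; see also \cite{Av}.

Section~\ref{sec-2} recalls the model, and Section~\ref{sec-3} collects the perturbation tools.
Section~\ref{sec-4} excludes strong multistability when the slope is bounded and gives a
sufficient condition for it when the slope is unbounded. This condition is verified in
Section~\ref{sec-5}. Section~\ref{sec-6} discusses the scope of the results.

\section{The generalized RED dynamical model}\label{sec-2}

A network is specified by the number of users $N$, the capacity $C$, the round-trip time $d$, the
packet size $M$, the buffer size $B$ and a throughput constant $K$. The control parameters are
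$0<p_{\max}\le1$, $0\le q_{\min}<q_{\max}\le B$, $0<w<1$ and $\alpha,\beta>0$. Put
\[
A_1=\frac{NK}{\sqrt{p_{\max}}},\quad A_2=\frac{Cd}{M},\quad \lambda=1-w,\quad
\nu=\frac1{q_{\max}-q_{\min}},\quad z(q)=\nu(q-q_{\min}),
\]
\[
\mathfrak B=\int_0^1t^{\alpha-1}(1-t)^{\beta-1}dt,\qquad
I(z)=\frac1{\mathfrak B}\int_0^zt^{\alpha-1}(1-t)^{\beta-1}dt,\qquad g(z)=I(z)^{-1/2}.
\]
As in \cite{A}, assume $A_1<A_2+B$. The average queue size evolves in $[0,B]$ under
\begin{equation}\label{model}
f(q)=\begin{cases}
\lambda q+wB&\text{if }q\le\theta_l,\\
\lambda q+w\bigl(A_1g(z(q))-A_2\bigr)&\text{if }\theta_l<q<\theta_r,\\
\lambda q&\text{if }q\ge\theta_r.
\end{cases}
\end{equation}
Here $A_1g(z(\theta_l))=A_2+B$. If $A_1<A_2$, then $A_1g(z(\theta_r))=A_2$; otherwise
$\theta_r=q_{\max}$. The interval $(\theta_l,\theta_r)$ is the \emph{core}. The mapping is
discontinuous exactly when $A_1>A_2$. If $A_1<A_2+q_{\max}$, it has a unique fixed point $q^*$
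\cite[Section 5]{A}.

We let (\ref{model}) act on $\mathbb R$. This adds no cycles, because
$\operatorname{dist}(f(q),[0,B])\le\lambda\operatorname{dist}(q,[0,B])$. A cycle of least period $n$
that avoids $\theta_l,\theta_r$ has a \emph{multiplier} $\mu=(f^n)'$, evaluated at any of its points.
We call the cycle \emph{attracting} if $|\mu|<1$.

For the constructions we use the variable $z$ and the parameters
\[
a=w\nu A_1,\qquad b=w\nu(A_2+q_{\min}),\qquad l=w\nu(B-q_{\min}),\qquad r=w\nu q_{\min}.
\]
Call $\pi=(a,b,l,r)$ \emph{admissible} if
\begin{equation}\label{adm}
0<r<b<r+a,\qquad a-b<w<l.
\end{equation}
For given $w$ and $B$, admissible quadruples correspond bijectively to the values of
$A_1,A_2,q_{\min},q_{\max}$ with $0<q_{\min}<q_{\max}<B$ and $0<A_2<A_1<A_2+q_{\max}$. Moreover,
$A_2/B=(b-r)/(l+r)$. For admissible $\pi$ the mapping becomes
\begin{equation}\label{F}
F(z)=\begin{cases}
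\lambda z+l&\text{if }z\le\theta,\\
\Phi(z):=\lambda z+ag(z)-b&\text{if }\theta<z<1,\\
\lambda z-r&\text{if }z\ge1,
\end{cases}
\end{equation}
where $\theta\in(0,1)$ solves $ag(\theta)=b+l$. The function $\Phi$ is defined on all of $(0,1)$
and does not depend on $l,r$. Since $g$ decreases,
\begin{equation}\label{core}
0<z<1,\quad\Phi(z)\le l\quad\Longrightarrow\quad\theta<z<1.
\end{equation}

\section{Basic properties}\label{sec-3}

In this section $\alpha>0$, $0<\beta<1$ and $w$ are fixed, and $\pi$ ranges over a
three-dimensional analytic manifold $\Sigma$ of admissible quadruples. If $c$ is a critical point
of $F$, write
\[
v_1=F(1-)=\lambda+a-b,\qquad v_2=F(c),\qquad v_3=F(1)=\lambda-r.
\]
A change of variable gives
\begin{equation}\label{tail}
1-I(1-t)=\frac{t^\beta}{\mathfrak B}\int_0^1u^{\beta-1}(1-tu)^{\alpha-1}du
=\frac{t^\beta}{\beta\mathfrak B}\,(1+O(t)).
\end{equation}
Let $\Delta(t)=\Phi(1-t)-v_1=a(g(1-t)-1)-\lambda t$ and $\gamma=a/(2\beta\mathfrak B)$. Then, as
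$t\downarrow0$ and locally uniformly in $\pi$,
\begin{equation}\label{cusp}
\Delta(t)\sim\gamma t^\beta,\qquad t\Delta'(t)\sim\beta\gamma t^\beta,\qquad
\partial_a\Delta(t)=O(t^\beta).
\end{equation}

A point $z$ is \emph{regular} if $z\ne\theta,1$ and $F'(z)\ne0$. We write $x\conn y$, and speak of
a \emph{connection} of length $n\ge0$, if $F^n(x)=y$ and $x,\dots,F^{n-1}(x)$ are regular. In that
case $F^n$ is a local diffeomorphism near $x$, jointly analytic in the point and the parameter.

Suppose that $x$ and $y$ depend analytically on $\pi$. The \emph{splitting function} of the
connection is $F^n(x)-y$, considered up to a nonvanishing analytic factor. It can therefore be
measured in any analytic chart and at any intermediate time. Connections are \emph{independent}
if their splitting functions have linearly independent differentials. A connection is
\emph{transversal} on an arc of parameters if its splitting function has a simple zero along the
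arc. If two independent connections hold along an arc and a third is transversal at one of its
points, then all three are independent there.

We are interested in parameters with the following properties.
\begin{description}
\item[(P1)] There is $c\in(\theta,1)$ with $F'(c)=0\ne F''(c)$.
\item[(P2)] There is a periodic point $p$, of period $m$, whose orbit is regular and has
multiplier $\Lambda<-1$.
\item[(P3)] For each $y\in\{c,1,p\}$ there are points $x\ne p$ arbitrarily close to $p$ with
$x\conn y$.
\item[(P4)] There are independent connections $v_1\conn p$, $v_2\conn p$, $v_3\conn p$.
\end{description}

We use Koenigs' theorem \cite[\S8]{Mi}: an analytic germ at a fixed point with multiplier of
modulus different from $0$ and $1$ is analytically conjugate to its linear part, and the conjugacy
can be chosen to depend analytically on parameters. Suppose that (P1)--(P3) hold at some
parameter. On a small neighborhood $U\subset\Sigma$ of it, $c$ and $p$ continue analytically, and
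there is an analytic chart $P(\xi)$, $|\xi|\le1$, with $P(0)=p$ and $P(\xi/\Lambda)\conn P(\xi)$ in
$m$ steps. After shrinking $U$, (P3) provides analytic functions $\xi_y$ on $U$ with
$0<|\xi_y|<1$ and
\begin{equation}\label{access}
P(\Lambda^{-n}\xi_y)\conn y\qquad(n\ge0,\ y\in\{c,1,p\}).
\end{equation}
So (P1)--(P3) hold throughout $U$. Let $\mathcal M$ be the set of parameters in $U$ that also
satisfy (P4).

If $v_i\conn p$ with length $n_i$ at some parameter, then $e_i=P^{-1}(F^{n_i}(v_i))$ is its
splitting function. For $i=1$, nearby parameters and small $t>0$, we have
\begin{equation}\label{H}
1-t\conn P\bigl(e_1+\Delta(t)H(\Delta(t),\pi)\bigr),
\end{equation}
where $H$ is analytic and does not vanish.

The next proposition sends an orbit to $p$ by moving the parameter along a given arc.

\begin{proposition}\label{prop-return}
Let $\pi(u)$, $|u|<u_0$, be an analytic arc in $U$, and let $x$ be an analytic function of the
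parameter. Suppose that one of the following holds for small $u>0$, with connections of fixed
lengths.
\begin{description}
\item[(a)] $x\conn P(\zeta(u))$, where $\zeta$ is analytic at $0$, $\zeta(0)=0$ and
$\zeta\not\equiv0$.
\item[(b)] $x\conn1-t(u)$, where $t$ is analytic at $0$, $t(0)=0$ and $t(u)>0$. In addition, a
connection $v_1\conn p$ holds along the whole arc.
\end{description}
Then there is a sequence $u_j\downarrow0$ at which $x\conn p$ transversally.
\end{proposition}

\begin{proof}
In case (b), Equation (\ref{H}) gives $x\conn P(\zeta(u))$ with $\zeta=\Delta(t(u))H$. In both
cases $u\zeta'/\zeta$ tends to a number $\ell>0$ as $u\downarrow0$. In (a), $\ell$ is the order of
the zero of $\zeta$. In (b), it is $\beta$ times the order of the zero of $t$, by (\ref{cusp}).
Hence $\log|\zeta|\sim\ell\log u$, and the function
\[
\chi(u)=\frac{\log|\xi_p/\zeta|}{\log|\Lambda|}
\]
satisfies $\chi\to\infty$ and $u\chi'\to-\ell/\log|\Lambda(\pi(0))|<0$. So $\chi$ takes every
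large integer value $n$, with nonzero derivative. Since $\Lambda<0$, the numbers $\zeta$ and
$\Lambda^{-n}\xi_p$ have the same sign for one parity of $n$. For such $n$, the function
$\zeta-\Lambda^{-n}\xi_p=\zeta\,(1-|\Lambda|^{\chi-n})$ has a simple zero where $\chi=n$. Now apply
(\ref{access}).
\end{proof}

\section{Multistability}\label{sec-4}

The slope of $f$ is unbounded exactly when $\beta<1$ and $A_1\ge A_2$. We begin with the other case.

\subsection{Bounded slope}

\begin{theorem}\label{thm-bounded}
If $\beta\ge1$ or $A_1<A_2$, then the multipliers of the attracting cycles $O$ of $f$ satisfy
\[
\sum_O\bigl(1-|\mu(O)|\bigr)<\infty.
\]
In particular, $f$ is not strongly multistable.
\end{theorem}

\begin{proof}
If $A_1<A_2$ or $\beta=1$, the middle branch is analytic on $[\theta_l,\theta_r]$. In the
remaining case it is analytic on $[\theta_l,\theta_r)$, it has $f'(\theta_r-)=\lambda$, and
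$f''(q)=O((\theta_r-q)^{\beta-2})$ is integrable. The branch is not constant, since its formula
diverges at $q_{\min}$. So its derivative has a finite set $Z$ of zeros in $[\theta_l,\theta_r]$.

Near a zero $q_c$ of order $j$, the Schwarzian derivative $Sf=f'''/f'-\frac32(f''/f')^2$ of this
branch is asymptotic to $-j(j+2)/(2(q-q_c)^2)$. On the outer branches $Sf=0$. Choose
$\varepsilon>0$ so that $Sf\le0$, where defined, within distance $2\varepsilon$ of $Z$. With
$W=\{q:\operatorname{dist}(q,Z)\ge\varepsilon\}$, we have $V:=\int_W|f''/f'|<\infty$.

Discard the finitely many cycles that attract a point of $Z'=Z\cup\{\theta_l,\theta_r\}$. For any
other attracting cycle $\{x_0,\dots,x_{n-1}\}$, the basin of $x_i$ under $f^n$ is open. Let $J_i$
be its component containing $x_i$. These intervals, taken over all cycles, are disjoint and meet
$[0,B]$. After discarding finitely many more cycles, each has length less than $\varepsilon$ and
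its closure avoids $Z'$. An endpoint of $J_i$ is not in the basin of $x_i$, so it cannot be mapped
into $J_{i+1}$. Thus $f$ maps $\overline{J_i}$ diffeomorphically onto $\overline{J_{i+1}}$ (indices
modulo $n$), and $f^{2n}$ fixes $x_0$ and both endpoints of $J_0$.

For a diffeomorphism $\phi$ on $[y_1,y_2]$ and an interior point $x$, set
\[
\mathcal D(\phi)=\frac{\phi'(x)\,\phi[y_1,y_2]}{\phi[y_1,x]\,\phi[x,y_2]},\qquad
\phi[s,t]=\frac{\phi(t)-\phi(s)}{t-s}.
\]
This quantity is multiplicative under composition. It is at least $1$ if $S\phi\le0$, because such
mappings do not decrease cross-ratios \cite[Section IV.1]{MS}. In any case, the mean value theorem
gives $\log\mathcal D(\phi)\ge-2\int_{y_1}^{y_2}|\phi''/\phi'|$.

On $\overline{J_0}$, with $x=x_0$, we have $\mathcal D(f^{2n})=\mu^2$. Each $J_i$ either lies in
$W$ or has $Sf\le0$, and it is visited twice. Therefore
\[
1-|\mu|\le\log\frac1{|\mu|}\le2\sum_{J_i\subset W}\int_{J_i}|f''/f'|.
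\]
The sum over the cycles not discarded is at most $2V$.
\end{proof}

\begin{remark}
The same proof works for every interval mapping with finitely many nonconstant branches, each
analytic up to its endpoints. No such mapping is strongly multistable, whatever its jumps and
critical points.
\end{remark}

\subsection{Unbounded slope}

We return to the setting of Section~\ref{sec-3}. Starting in $\mathcal M$, we first make the point
$1$ periodic and attracting from the right. We then break this loop to create a cycle and come back
to $\mathcal M$.

Call $\pi\in U$ a \emph{loop parameter} if it has independent connections $v_1\conn p$,
$v_2\conn p$ and $v_3\conn1$. If the last one has length $n_3$, the \emph{loop multiplier} is
$\lambda(F^{n_3})'(v_3)$, that is, the right derivative of $F^{n_3+1}$ at $1$.

\begin{proposition}\label{prop-loop}
Every neighborhood of a point of $\mathcal M$ contains loop parameters with arbitrarily small
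positive loop multipliers.
\end{proposition}

\begin{proof}
Near the given point, $(e_1,e_2,e_3)$ are coordinates. The mappings
$(e_1,\,e_2-\Lambda^{-n}\xi_1,\,e_3-\Lambda^{-n}\xi_c)$ converge to them in $C^1$, so they have
nondegenerate zeros converging to that point. By (\ref{access}), at such a zero there are
independent connections
\[
v_1\conn p,\qquad v_2\conn1,\qquad v_3\conn c.
\]
Let $i$ and $j$ be the lengths of the last two. The sign of $(F^i)'(v_2)$ alternates with $n$.
Fix a large $n$ for which $F''(c)(F^i)'(v_2)>0$.

Put $\eta=F^i(v_2)-1$ and $u=F^j(v_3)-c$. Then $(e_1,\eta,u)$ are coordinates centered at this
zero. For small $y$ and small $x\ge0$,
\[
F^{i+1}(c+y)=1+\eta+y^2Q(y,\pi),\qquad F^{j+1}(1+x)=c+u+xL(x,\pi),
\]
with $Q>0$ and $L\ne0$ analytic. The equations $e_1=0$ and $\eta+u^2Q(u,\pi)=0$ have independent
differentials and define an analytic arc parametrized by $u$. For small $u\ne0$ the point $c+u$ is
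regular, so the second equation gives a connection $v_3\conn1$. The right derivative of the return
to $1$ is $2QLu+O(u^2)$. It is positive and small on one side of $u=0$.

Along the arc we also have $v_2\conn1-u^2Q(u,\pi)$. Apply Proposition~\ref{prop-return}(b) to
$x=v_2$ on that side of $u=0$. It gives parameters with $u\to0$ at which $v_2\conn p$
transversally. These are the required loop parameters.
\end{proof}

\begin{proposition}\label{prop-birth}
Let $\pi_0$ be a loop parameter with loop multiplier $\rho_0\in(0,1)$. Let $s_0\in(0,1)$ be the
fixed point of
\[
h(s)=\frac{1-s^\beta}{1-\rho_0}.
\]
Then $\pi_0$ is the limit of a sequence of parameters in $\mathcal M$ with regular cycles whose
periods tend to infinity and whose multipliers tend to $h'(s_0)$.
\end{proposition}

\begin{proof}
\emph{Step 1. Coordinates.} Put $G(x)=F^{n_3}(v_3+\lambda x)-1$ and $\delta=-G(0)$. Then $G$ is
analytic near $(0,\pi_0)$, and $(e_1,e_2,\delta)$ are coordinates centered at $\pi_0$. We have
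$v_3\conn1-\delta$, and $1+x\conn1+G(x)$ for small $x>0$.

The germ $G$ has a fixed point near $0$, with multiplier $\rho=\rho(\pi)$ near $\rho_0$. Let $\psi$
be its Koenigs chart, so that $\psi\circ G=\rho\psi$ and $\psi'=1$ at the fixed point. From
$\psi(-\delta)=\rho\psi(0)$ we obtain, as $\pi\to\pi_0$ with $\delta>0$,
\begin{equation}\label{psi}
\frac{\psi(0)}{\delta}\to\frac1{1-\rho_0},\qquad
\frac{\psi(-\delta s)}{\psi(0)}\to1-(1-\rho_0)s\quad\text{in $C^1$ on compact sets.}
\end{equation}
Let $j$ be the length of $P(\xi_1)\conn1$, and put $T_\pi(\xi)=\psi(F^j(P(\xi))-1)$. This function
is analytic near $(\xi_1(\pi_0),\pi_0)$. At that point it vanishes and has a $\xi$-derivative
$T_0'\ne0$. Write $\Lambda_0,\gamma_0$ for the values of $\Lambda,\gamma$ at $\pi_0$, and
$H_0=H(0,\pi_0)$, with $H$ as in (\ref{H}).

\emph{Step 2. Arcs on which $v_1$ and $v_2$ stay connected to $p$.} At $\pi_0$, the argument of $P$
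in (\ref{H}) covers a one-sided neighborhood of $0$ as $t\downarrow0$. By (\ref{access}) and
$\Lambda<0$, there are points $y<1$ arbitrarily close to $1$ with $y\conn p$. Pull such a point back
by $F^j\circ P$ and continue it analytically. We obtain a function $\bar\xi$, defined near $\pi_0$,
with $P(\bar\xi)\conn p$ and with $\bar\xi(\pi_0)$ as close to $\xi_1(\pi_0)$ as we wish.

For fixed $\bar\xi$ and large $n$, the equations
\begin{equation}\label{arc}
e_1=\Lambda^{-n}\bar\xi,\qquad e_2=0
\end{equation}
define an analytic arc. It is parametrized by $\delta$ in a neighborhood of $0$ that does not depend
on $n$. Along it there are independent connections $v_1\conn p$ and $v_2\conn p$. We only use the
parity of $n$ for which $\Lambda_0^nH_0T_0'>0$. On the arc, as long as $t>0$ and
$\Lambda^n\Delta(t)$ are small, (\ref{H}) gives
\begin{equation}\label{Y}
1-t\conn1+\psi^{-1}(Y(t)),\qquad
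Y(t):=T_\pi\bigl(\bar\xi+\Lambda^n\Delta(t)H(\Delta(t),\pi)\bigr).
\end{equation}

Let $\Theta=\rho_0^{-2/(1-\beta)}$. Given a small $X>0$, define $\tau>0$ by
$\Lambda_0^nH_0T_0'\gamma_0\tau^\beta=X$, and restrict the arc to $\tau\le\delta\le\Theta\tau$.
There $|\pi-\pi_0|$ is exponentially small in $n$, so $(\Lambda/\Lambda_0)^n\to1$. By (\ref{cusp}),
as $n\to\infty$,
\[
\frac{Y(\tau s)}X\to\frac1X\,T_{\pi_0}\Bigl(\bar\xi(\pi_0)+\frac{Xs^\beta}{T_0'}\Bigr)
\quad\text{in }C^1[s_0/2,\Theta],
\]
uniformly in $\delta$. If we next let $\bar\xi(\pi_0)\to\xi_1(\pi_0)$, and then $X\to0$, the right
side tends to $s^\beta$ in $C^1$. Choosing first $X$, then $\bar\xi$, then $n$, we thus get a
sequence of arcs along which $X\to0$, $\bar\xi\to\xi_1(\pi_0)$ and
\begin{equation}\label{limits}
\frac X\tau\to\infty,\qquad|\pi-\pi_0|\log\frac X\tau\to0,\qquad
\frac{Y(\tau s)}X\to s^\beta\ \text{ in }C^1[s_0/2,\Theta],
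\end{equation}
uniformly for $\tau\le\delta\le\Theta\tau$. All limits below refer to this sequence.

\emph{Step 3. The cycle.} By (\ref{psi}) and (\ref{limits}),
\[
\omega(\delta):=\frac{\log\bigl(Y(\delta)/\psi(0)\bigr)}{\log(1/\rho)}
=\frac{\log\bigl((1-\rho_0)X/\tau\bigr)-(1-\beta)\log(\delta/\tau)}{\log(1/\rho_0)}+o(1).
\]
Hence $\omega\to\infty$ and $\omega(\tau)-\omega(\Theta\tau)\to2$. Choose an integer $k$ strictly
between these two values, and let $\delta_*$ be the largest solution of $\omega(\delta)=k$ in
$[\tau,\Theta\tau]$. Then
\begin{equation}\label{close}
\rho^kY(\delta)=\psi(0)\ \text{ at }\delta=\delta_*,\qquad
\rho^kY(\delta)<\psi(0)\ \text{ for }\delta_*<\delta\le\Theta\tau.
\end{equation}

Take $\delta=\delta_*$. Since $s_0^\beta=1-(1-\rho_0)s_0>\rho_0$, we can fix $s_1\in(s_0/2,s_0)$ with
$s_1^\beta>\rho_0$. On $[s_1,1]$,
\begin{equation}\label{ratio}
\frac{\rho^kY(\delta s)}{\psi(0)}=\frac{Y(\delta s)}{Y(\delta)}\to s^\beta\quad\text{in }C^1.
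\end{equation}
It follows that $\psi(0)<\rho^iY(\delta s)=O(X)$ for $0\le i<k$. So the points
$1+\psi^{-1}(\rho^iY(\delta s))$, $0\le i<k$, lie slightly to the right of $1$, where $G$ describes
the true dynamics. Together with (\ref{Y}), this gives
\[
1-\delta s\conn1-\delta\hat h(s),\qquad\text{where }\ \psi(-\delta\hat h(s))=\rho^kY(\delta s).
\]
By (\ref{psi}) and (\ref{ratio}), $\hat h\to h$ in $C^1[s_1,1]$. Since $h(s)-s$ decreases strictly
and vanishes at $s_0$, the mapping $\hat h$ has a fixed point $\hat s\to s_0$. Hence $1-\delta\hat s$
lies on a regular cycle.

The return just described is the first one. Indeed, each intermediate point lies to the right of $1$,
or in one of the fixed compact sets $F^i(P([-1,1]/\Lambda))$, $0\le i<m$, up to a vanishing error,
or near a regular point of one of the connections $v_1\conn p$, $P(\xi_1)\conn1$, $v_3\conn1$ of
$\pi_0$. So the intermediate points avoid a fixed left neighborhood of $1$. The cycle therefore has
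least period at least $k$, and its multiplier is $\hat h'(\hat s)\to h'(s_0)$.

\emph{Step 4. Return to $\mathcal M$.} The case $s=1$ of Step 3 gives $v_3\conn1-\delta_*\conn1$. For
$\delta$ near $\delta_*$, this connection becomes $v_3\conn1-t(\delta)$, where
$\psi(-t(\delta))=\rho^kY(\delta)$. The function $t$ is analytic. By (\ref{close}), it vanishes at
$\delta_*$ and is positive to the right of $\delta_*$. Apply Proposition~\ref{prop-return}(b) on the
arc (\ref{arc}), with $u=\delta-\delta_*$ and $x=v_3$. We get values of $\delta$ arbitrarily close to
$\delta_*$ at which $v_3\conn p$ transversally. These parameters belong to $\mathcal M$. The cycle of
Step 3 is regular and has a negative multiplier, so it persists at those close enough to $\delta_*$,
with an arbitrarily small change of multiplier.
\end{proof}

Let $s_\beta\in(0,1)$ solve $s+s^\beta=1$, and put
\[
\mu_\beta=\beta s_\beta^{\beta-1}=\frac{\beta(1-s_\beta)}{s_\beta}.
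\]
For instance, $\mu_{1/2}=(1+\sqrt5)/4$ and $\mu_{0.2}\simeq0.616$.

\begin{theorem}\label{thm-main}
Let $0<\beta<1$. Then $0<\mu_\beta<1$. If a point of $\Sigma$ satisfies (P1)--(P4), then each of its
neighborhoods in $\Sigma$ contains uncountably many parameters for which $F$ has a sequence of
distinct cycles with multipliers tending to $-\mu_\beta$. These mappings are strongly multistable.
\end{theorem}

\begin{proof}
The inequality $\mu_\beta<1$ means that $s_\beta>\beta/(1+\beta)$. Since $s+s^\beta$ increases, this is
equivalent to $\beta^\beta(1+\beta)^{1-\beta}<1$. By the weighted inequality of the arithmetic and
geometric means, the left side is less than $\beta^2+(1-\beta)(1+\beta)=1$.

Let $V_n\subset U$ be the set of parameters having a regular cycle of period greater than $n$ whose
multiplier is negative and at distance less than $1/n$ from $-\mu_\beta$. This set is open. In
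Proposition~\ref{prop-birth}, $h'(s_0)\to-\mu_\beta$ as $\rho_0\to0$. Therefore
Propositions~\ref{prop-loop} and~\ref{prop-birth} show that $V_n\cap\mathcal M$ is dense in
$\mathcal M$. Step 4 produces infinitely many distinct parameters, so $\mathcal M$ has no isolated
points. Its closure in $U$ is thus nonempty, locally compact and without isolated points. By Baire's
theorem, $\bigcap_nV_n$ meets each nonempty open subset of this closure in an uncountable set.
\end{proof}

\section{Examples}\label{sec-5}

It remains to find parameters satisfying (P1)--(P4). We do this twice: first for a prescribed drop
law, and then for a prescribed network.

\subsection{Prescribed drop law}

\begin{theorem}\label{thm-law}
Let $\alpha>0$, $0<\beta<1$, $0<w<1$ and $B>0$.
\begin{description}
\item[(a)] There are uncountably many values of $(A_1,A_2,q_{\min},q_{\max})$, with
$A_2<A_1<A_2+q_{\max}$, for which $f$ has a sequence of distinct cycles with multipliers tending to
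$-\mu_\beta$.
\item[(b)] These values can be chosen so that $q^*$ is attracting, provided that
\begin{equation}\label{condA}
w+(1-w)^{\alpha/(\alpha+2)}(2-w)^{2/(\alpha+2)}<\frac4{\alpha+2}.
\end{equation}
For each $\alpha<2$, this holds when $w$ is close enough to $1$.
\end{description}
\end{theorem}

\begin{proof}
(a) Put $\kappa=\alpha/2$. We have $g(z)=g_0z^{-\kappa}\tilde g(z)$, where
$g_0=\sqrt{\alpha\mathfrak B}$, the function $\tilde g$ is analytic on $(-1,1)$, and $\tilde g(0)=1$.
The convex function $\phi(y)=\lambda y+y^{-\kappa}-D$ has its minimum at
$y_c=(\kappa/\lambda)^{1/(\kappa+1)}$. Fix
\begin{equation}\label{D}
D>\lambda y_c(1+1/\kappa),
\end{equation}
so that $\phi(y_c)<0$. Let $\Sigma$ consist of the admissible quadruples with
$a=\sigma^{1+\kappa}/g_0$ and $b=\sigma D$, with coordinates $(\sigma,r,l)$. We take $l>1$ and
$\sigma>0$ small; in particular $a<b$. Then
\begin{equation}\label{scaleA}
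\frac{\Phi(\sigma y)}\sigma=\lambda y+y^{-\kappa}\tilde g(\sigma y)-D,\qquad
\Phi'(\sigma y)=\lambda-\kappa y^{-\kappa-1}\hat g(\sigma y),
\end{equation}
where $\hat g(z)=\tilde g(z)-z\tilde g'(z)/\kappa$. As $\sigma\to0$, the first expression tends to
$\phi$ with all derivatives, on compact subsets of $(0,\infty)$. This gives (P1), with
$c/\sigma\to y_c$ and $v_2<0$. Here and below, (\ref{core}) ensures that the points of $(0,1)$ that
we use lie in the core.

\emph{The periodic point.} Let $y_-<y_+$ be the zeros of $\phi$. Let
$\varphi_-:[0,\infty)\to(0,y_-]$ and $\varphi_+:[0,\infty)\to[y_+,\infty)$ be its inverse branches.
Since $\phi'(y)=\lambda(1-(y_c/y)^{\kappa+1})<\lambda$, we have $\varphi_+(y)\ge y_++y/\lambda$, and so
$\varphi_+^i\ge y_+\lambda^{1-i}$ for $i\ge1$. The product
$\prod_{i\ge1}\bigl(1-(\lambda^{i-1}y_c/y_+)^{\kappa+1}\bigr)$ is positive, whence
$(\varphi_+^j)'=O(\lambda^{-j})$. Also $\varphi_-'(y)=O(y^{-1-1/\kappa})$ as $y\to\infty$. Therefore
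$(\varphi_-\circ\varphi_+^j)'=O(\lambda^{j/\kappa})$. Fix $j\ge1$ such that
$\varphi_-\circ\varphi_+^j$ has slope of modulus less than $1/2$ on $[0,y_c]$.

For small $\sigma$, the mapping $\Phi^{j+1}$ then has a decreasing inverse branch $\Psi$, passing
through regular points, which contracts $[0,\sigma y_c]$ into its interior. Its fixed point $p$
satisfies (P2). For every other $x\in[0,\sigma y_c]$ we have $p\ne\Psi^n(x)\to p$ and
$\Psi^n(x)\conn x$.

Fix $y'\in(y_-,y_c)$. By (\ref{scaleA}), $\Phi'<0$ on $(0,\sigma y']$, and the image of this interval
contains $[0,\infty)$. So $c$, $1$ and $p$ have regular preimages in it. None of these preimages is
$p$, because $\Phi(p)/\sigma$ tends to a finite limit that is at least $y_+>y_c$. This proves (P3),
with connections that do not depend on $r$ or on $l>1$.

\emph{The connection of $v_1$.} Let $z_+$ be the zero of $\Phi$ with $z_+/\sigma\to y_+$. For small
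$\sigma$ we have $0<\Phi'<\lambda$ on $[z_+,\lambda]$. To see this, use (\ref{scaleA}): $\hat g$ is
bounded on $[0,\lambda]$, which settles large $y$, and $\hat g(\sigma y)\to1$ for bounded $y$. Hence
$0<\Phi(z)<\lambda z$ on $(z_+,\lambda]$. Also $v_1=\lambda+a-b\in(z_+,\lambda)$.

Let $\sigma_0$ be so small that all the above holds on $(0,\sigma_0]$. Let $i\ge1$ be the least integer
such that $\Phi^i(v_1)\le z_+$ for some $\sigma\in(0,\sigma_0]$. For each fixed $n$,
$\Phi^n(v_1)\to\lambda^{n+1}$ as $\sigma\to0$. So there is a least $\sigma_1\in(0,\sigma_0]$ with
$\Phi^i(v_1)=z_+$. On $(0,\sigma_1]$ the points $v_1,\dots,\Phi^i(v_1)$ are regular. The analytic
function $\Phi^{i+1}(v_1)-p$ is positive near $\sigma=0$ and equals $-p$ at $\sigma_1$, so it has an
isolated zero. Apply Proposition~\ref{prop-return}(a) there, on the arc $l=2$, $r=b-a/2$. We obtain a
value of $\sigma$ at which $v_1\conn p$, and the splitting function has nonzero $\sigma$-derivative.
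This connection does not depend on $r$ or on $l>1$. Fix this $\sigma$.

\emph{The connections of $v_3$ and $v_2$.} The points $P(\Lambda^{-n}\xi_p)$ accumulate at $p$ from
both sides. Pulling one of them back, we find $x\in(v_1-a,v_1)$ with a connection $x\conn p$ that does
not depend on $r$ or on $l>1$. Set
\[
r=\lambda-x,\qquad l=\frac{v_1+r}\lambda-\lambda v_2.
\]
Then $0<b-a<r<b$ and $l>(v_1+r)/\lambda>1$, so the quadruple is admissible. Moreover,
\[
v_3=x\conn p,\qquad v_2\mapsto\frac{v_1+r}\lambda\mapsto v_1\conn p.
\]
The splitting function of $v_1$ depends only on $\sigma$. That of $v_3$ depends only on $(\sigma,r)$ and
has nonzero $r$-derivative. That of $v_2$ has nonzero $l$-derivative. The Jacobian is triangular and
nonsingular, which gives (P4). Theorem~\ref{thm-main} applies.

(b) We have $\phi'(y)>-1$ exactly when $y>y_1:=(\kappa/(1+\lambda))^{1/(\kappa+1)}$, and always
$\phi'<\lambda$. Since $\phi(y)-y$ decreases, the fixed point of $\phi$ is attracting if
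$\phi(y_1)>y_1$, that is, if $D<y_1\bigl((1+\lambda)/\kappa-w\bigr)$. This is compatible with (\ref{D})
exactly when
\[
(\kappa+1)\lambda^{\kappa/(\kappa+1)}(1+\lambda)^{1/(\kappa+1)}<2-(\kappa+1)w,
\]
which is (\ref{condA}). For such $D$ and small $\sigma_0$, the fixed point of $F$ is attracting by
(\ref{scaleA}). Finally, the left side of (\ref{condA}) tends to $1$ as $w\to1$.
\end{proof}

Theorems~\ref{thm-bounded} and~\ref{thm-law} together give the exact threshold.

\begin{corollary}\label{cor-iff}
Let $\alpha,\beta>0$ and $0<w<1$. The model is strongly multistable for some values of the remaining
parameters if and only if $\beta<1$.
\end{corollary}

\subsection{Prescribed network}

Condition (\ref{condA}) is useful for large averaging weights, whereas small weights are used in
practice. The next theorem covers every weight, at the price of taking $\alpha$ small.

\begin{theorem}\label{thm-net}
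Fix system parameters with $NK\le Cd/M$, a weight $0<w<1$, and $0<\beta<1$ with
$\beta\ne(1-w)/(2-w)$. For all sufficiently small $\alpha>0$ the following holds.
\begin{description}
\item[(a)] There are uncountably many settings $(p_{\max},q_{\min},q_{\max})$, with
$A_2<A_1<A_2+q_{\max}$, for which $f$ has a sequence of distinct cycles with multipliers tending to
$-\mu_\beta$.
\item[(b)] These settings can be chosen so that $q^*$ is attracting, provided that
\begin{equation}\label{condB}
\beta^{\beta/(1-\beta)}(2-w+w\beta)<1.
\end{equation}
\end{description}
If $1/2\le\beta<1$, then both conditions on $\beta$ hold for every $w$.
\end{theorem}

\begin{proof}
(a) Put $\vartheta=A_2/B$, and let $\Sigma$ be the set of admissible quadruples with
$b-r=\vartheta(l+r)$. Each of its points is a control setting for the given network, since
$A_1>A_2\ge NK$ gives $p_{\max}=(NK/A_1)^2<1$. We first construct a curve of quadruples and then
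intersect it with $\Sigma$. Let $a$ range over a compact interval $\mathcal A\subset(1,\infty)$ whose
interior contains
\[
a_0=1+\vartheta(1+\lambda+1/\lambda).
\]
All limits are taken as $\alpha\to0$ and are uniform in $a$. Note that $\alpha\mathfrak B\to1$.

\emph{The middle branch near $1$.} Set $\sigma=(\gamma/(1+\lambda))^{1/(1-\beta)}$, so that
$\sigma\asymp\alpha^{1/(1-\beta)}$ and $\partial_a\sigma=O(\sigma)$. Write $b=a-w+\sigma D$, that is,
$v_1=1-\sigma D$. By (\ref{tail}),
\begin{equation}\label{scaleB}
\frac{1-\Phi(1-\sigma t)}\sigma\to\phi_D(t):=D+\lambda t-(1+\lambda)t^\beta\qquad(t>0).
\end{equation}
The convergence is uniform on small complex neighborhoods of each $(t,D,a)$, so the derivatives
converge too. The function $\phi_D(D)=(1+\lambda)(D-D^\beta)$ has a simple zero at $D=1$. Hence there
is a function $D(a)$, tending to $1$ in $C^1(\mathcal A)$, for which
\begin{equation}\label{E1}
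\Phi(v_1)=1,\qquad\partial_b\bigl(\Phi(v_1)\bigr)\ne0.
\end{equation}
This determines $b=b(a)$. By hypothesis, $\phi_1'(1)=\lambda-(1+\lambda)\beta\ne0$, so
$\Phi'(v_1)\ne0$. Since $\phi_1''>0$ and $\phi_1(1)=0$, the function $\phi_1$ has a nondegenerate
minimum with negative value. Thus $\Phi$ has a nondegenerate critical point $c=1-O(\sigma)$, with
$v_2=\Phi(c)>1$ and $v_2-1\asymp\sigma$. Both $v_2\to1$ and $b\to a-w$ hold in $C^1(\mathcal A)$.

\emph{The middle branch near $0$.} On $(0,\sigma^2]$ we have
$I(z)=z^\alpha(1+O(z))/(\alpha\mathfrak B)$ and $zI'(z)/I(z)=\alpha(1+O(z))$. Therefore
$g(\sigma^2)\to1$ and $-g'\ge\alpha/(4\sigma^2)\to\infty$ on this interval. So $\Phi$ maps
$(0,\sigma^2]$ onto $[w+o(1),\infty)$, with slope tending uniformly to $-\infty$. Let $\varphi$ be the
inverse of this restriction, and define in turn
\[
p=\varphi(v_2),\qquad r=\lambda v_2-p,\qquad x_0=\frac{v_2+r}\lambda,\qquad l=x_0-\lambda v_3.
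\]
Here $v_3=\lambda-r=p-\lambda(v_2-1)<0$, because $p\le\sigma^2$. Hence $l>x_0>v_2>1$. Differentiating
$\Phi(p)=v_2$ with respect to $a$ gives $\Phi'(p)p'=v_2'+b'-g(p)$. The right side is bounded, since
$g(p)=(v_2+b-\lambda p)/a$. So $p\to0$ in $C^1(\mathcal A)$, and
\begin{equation}\label{curve}
(b,l,r)\to(a-w,\ 1+1/\lambda,\ \lambda)\quad\text{in }C^1(\mathcal A).
\end{equation}
Together with $a>1$ and $a-b=w-\sigma D<w$, this shows that the quadruples are admissible.

\emph{Properties (P1)--(P3).} By (\ref{core}), the points $c$, $v_1$ and $\varphi(y)$, $y\le l$, lie in
the core. Thus (P1) holds and
\[
v_1\mapsto1,\qquad v_3\mapsto x_0\mapsto v_2\mapsto p\mapsto v_2.
\]
So $p$ has period $2$ and multiplier $\Lambda=\lambda\Phi'(p)<-1$, which is (P2). For
$x\in[0,\sigma^2]$, the point $(x+r)/\lambda=v_2+O(\sigma^2)$ lies in $(1,l)$. Hence
$\Psi(x)=\varphi((x+r)/\lambda)$ is an inverse branch of $F^2$ through regular points. It contracts
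$[0,\sigma^2]$ into itself and fixes $p$. The points $\varphi(c),\varphi(1),\varphi(x_0)$ differ from
$p$ and are connected to $c,1,p$, respectively. Their iterates under $\Psi$ give (P3).

\emph{Property (P4).} Let $E_1,E_2,E_3$ be the splitting functions of $v_1\conn1$, $v_2\conn p$ and
$v_3\conn p$, regarded as functions of all four parameters. Here $p$ is continued as a periodic point,
that is, by $\lambda\Phi(p)-r=p$. The function $E_1$ depends only on $(a,b)$, and $\partial_bE_1\ne0$ by
(\ref{E1}). The function $E_2=\lambda v_2-r-p$ depends only on $(a,b,r)$, and
$\partial_rE_2=\Lambda/(1-\Lambda)\ne0$. Finally, $\partial_lE_3=\lambda^2$. So their differentials are
independent, and their common kernel is the tangent to our curve.

By (\ref{curve}), $b-r-\vartheta(l+r)\to a-a_0$ in $C^1(\mathcal A)$ along the curve. Hence the curve
crosses $\Sigma$ transversally, and at the crossing point $E_1,E_2,E_3$ are coordinates on $\Sigma$.
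The arc $E_2=E_3=0$ in $\Sigma$ is parametrized by $u=E_1$. For small $u>0$,
\[
v_1\mapsto1+u\mapsto v_3+\lambda u\conn p+\lambda^4u.
\]
Proposition~\ref{prop-return}(a) gives points of this arc at which $v_1\conn p$ transversally. They
satisfy (P1)--(P4), and Theorem~\ref{thm-main} applies.

(b) We have $\phi_1'(t)>-1$ exactly when $t>t_1:=\beta^{1/(1-\beta)}$, and always $\phi_1'<\lambda$.
Since $\phi_1(t)-t$ decreases and
\[
\phi_1(t_1)-t_1=1-\beta^{\beta/(1-\beta)}(2-w+w\beta),
\]
condition (\ref{condB}) says that the fixed point of $\phi_1$ is attracting. By (\ref{scaleB}), so is
the fixed point of $F$ at the crossing point, for small $\alpha$. This persists at nearby parameters.

For the last assertion, the convex function $\beta\log\beta$ agrees with $(\beta-1)\log2$ at
$\beta=1/2$ and $\beta=1$. Hence $\beta^{\beta/(1-\beta)}\le1/2$ on $[1/2,1)$, which gives
(\ref{condB}). Also $(1-w)/(2-w)<1/2$.
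\end{proof}

\begin{example}
The pair $(\alpha,\beta)=(0.5,0.2)$ used in \cite[Section 9]{A} admits strong multistability for every
$w$, for suitable values of the other parameters, whereas the original pair $(1,1)$ never does. For
$w=0.9$ the two sides of (\ref{condA}) are approximately $1.581$ and $1.6$, so $q^*$ can also be
attracting.

The university network of \cite{A} has $NK\simeq2266$, $Cd/M=3852$ and $B=2000$. Theorem~\ref{thm-net}
applies to it with $w=0.15$ and any $\beta\in[1/2,1)$. By (\ref{curve}), for small $\alpha$ the settings
can be taken close to $q_{\min}\simeq562$, $q_{\max}\simeq661$ and $p_{\max}\simeq0.252$.
\end{example}

\begin{remark}\label{rem-open}
Finitely many attracting cycles persist under small changes of all the parameters. Hence, in the
situation of Theorem~\ref{thm-law}(b) or Theorem~\ref{thm-net}(b), for every $n$ there is a nonempty
open set of parameters on which an attracting $q^*$ coexists with at least $n$ other attracting cycles.
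\end{remark}

\section{Conclusion and outlook}\label{sec-6}

The range $\beta<1$ contains the setting that improved the bifurcation points in \cite{A}, and it is
exactly the range in which the model can be strongly multistable. This can happen while the fixed
point is attracting, so the bifurcation points alone give no bound on the number of stable regimes.
There is no conflict with the global stability theorems of \cite{A}, because the core is not invariant
in our examples.

The examples are qualitative. We do not estimate how small $\alpha$ must be in Theorem~\ref{thm-net},
nor the size of the basins or of the open sets in Remark~\ref{rem-open}. We do not claim that strong
multistability has positive measure in parameter space.

Two further questions remain open. The first is whether strong multistability occurs in the borderline
case $A_1=A_2$, $\beta<1$, where the slope is unbounded but $f$ is continuous. There $v_1=v_3$, and our
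construction needs to move these two values separately. The second is whether, for $\beta\ge1$, the
model can have infinitely many attracting cycles at all. By Theorem~\ref{thm-bounded}, their
multipliers would have to tend to $1$ in modulus.

\end{document}
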